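\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Gin}{\Gamma_{\rm in}}
\newcommand{\Gout}{\Gamma_{\rm out}}
\newcommand{\Gwall}{\Gamma_{\rm wall}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bS}{\mathbb S}
\newcommand{\sn}{\mathsf n}
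\newcommand{\st}{\mathsf t}
\newcommand{\sv}{\mathsf v}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[FSI problems with large and rough inflow controls]
{Generic analytic dependence of statically stable fluid-structure equilibria
in a channel on large and rough inflow controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{74F10, 35Q30}
\keywords{Fluid-structure interaction, boundary control, control to state map,
transversality, very weak solutions, mixed boundary conditions}

\begin{abstract}
We consider steady Navier-Stokes flow in a planar channel with do-nothing
outflow, coupled through the pressure to a smooth, linearly elastic body.
Hinterm\"uller and Kr\"oner showed that the state is a $C^1$ function of the
inflow profile as long as the profile is small in $H^{3/2}$. We treat profiles
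of any size in $H^s$, for $s=3/2$ and for $-1/2<s\le 1/2$, with the natural
conditions at the corners. For a dense $G_\delta$ set of profiles, every
equilibrium with an invertible flow map at which the body is statically stable
under its pressure load lies on a locally unique analytic control to state map.
Existence of an equilibrium for every large profile is not asserted. For
profiles that are small in $H^s$ we obtain existence and analyticity without
exceptional set. The bound $s>-1/2$ is optimal: for $s\le-1/2$ the velocity, as
an element of $L^2$, is not a $C^2$ function of the control near zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study how a steady flow in a rectangular channel, and the deformation of an
elastic body immersed in it, depend on the velocity profile $g$ prescribed at
the inlet. The fluid obeys the Navier-Stokes equations, adheres to the walls and
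to the body, and leaves the channel under the do-nothing condition. The body is
linearly elastic and is loaded by the fluid pressure. This fluid-structure
interaction (FSI) model is due to Lasiecka, Szulc, and \.Zochowski \cite{LSZ}.
Let $u$ be the displacement, and let $w$ and $p$ be velocity and pressure on the
reference domain. Hinterm\"uller and Kr\"oner \cite{HK} proved that
\begin{equation}\label{map}
 g\mapsto (u,w,p)
\end{equation}
is continuously differentiable on a small ball around zero in a space
$\cG_{3/2}$ of $H^{3/2}$ profiles.

We go beyond both the size and the regularity restriction. The body and its
elasticity tensor are assumed to be smooth, and, as in \cite{HK}, the flow map
of a solution is required to be a diffeomorphism. Let $\cG_s$ be the space of
$H^s$ controls defined in Section~\ref{sec:spaces}, with $s=3/2$ or
$-1/2<s\le1/2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} contain
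the following results.
\begin{itemize}
\item[(a)] \emph{Controls of any size.} For all $g$ in a dense $G_\delta$ subset
of $\cG_s$, the linearized FSI system is invertible at \emph{every} stable
solution with control $g$. Near each such solution \eqref{map} is well defined
and real analytic. For $s=3/2$ the stable solutions form an analytic manifold,
and the linearization is invertible on an open dense subset of the component
that contains the state of rest.
\item[(b)] \emph{Rough controls.} The map \eqref{map} exists and is analytic on
a ball of $\cG_s$. This includes $L^2$ controls. It is analytic in the norms of
\cite{HK} on the set of all $g\in\cG_{3/2}$ in this ball, which for $s\le 1/2$
is unbounded in $\cG_{3/2}$.
\item[(c)] \emph{Optimality.} For $s\le-1/2$ the second derivative of
\eqref{map} at zero is unbounded from $\cG_s$ to the velocity space $L^2$. For
$s<-1/2$ it is unbounded even with values in distributions.
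\end{itemize}
Here \emph{stable} means that the body does not buckle under the pressure acting
on it (Definition~\ref{def:stable}). This is a condition on the interface
pressure alone, and a given pressure satisfies it if the body is stiff enough.
It involves no bound on the Reynolds number or on the wall shear stress, and it
is unrelated to hydrodynamic stability. We do not claim that every large control
has a solution; the do-nothing condition gives no energy estimate, even for a
rigid body.

In \cite{HK} the linearization is inverted by coercivity and contraction
arguments, which need small data. Three other ingredients are used here.
(i) The derivative of the pressure load with respect to the interface has the
same order as the elastic operator, so it is not a compact perturbation. We
compute it up to a compact operator and find that the contribution of the shear
stress is skew to leading order. This gives the Fredholm property.
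(ii) Although the control acts only on the fluid and only at the inlet, the
linearization with respect to state and control is onto. This follows from
unique continuation in the fluid and from stability in the solid.
(iii) We use a state space in which solutions are very weak at the inlet and
strong at the interface.

\medskip
\noindent\textbf{Related literature.}
\emph{On steady FSI problems:} Existence for small data was proved by Grandmont
\cite{Gr}, by Galdi and Kyed \cite{GK}, and for the present model in \cite{LSZ}.
Differentiability with respect to small data is due to Wick and Wollner
\cite{WW} for Stokes flow and to \cite{HK} for the present model. Shape
derivatives are treated by Calisti, Lucardesi, and Scheid \cite{CLS}. Recently
Miku\v s and Muha \cite{MM} showed by complexification that a fluid coupled to a
beam depends analytically on a small volume force. We obtain analyticity by the
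same device; what is new here is the set of controls on which it holds. For a
spring-mounted rigid body, Bonheure, Galdi, and Gazzola \cite{BGG} obtain
analytic branches of equilibria under the assumption that the linearization is
injective.

\emph{On generic properties:} For the Navier-Stokes equations in a fixed domain,
nondegeneracy for generic Dirichlet data goes back to Saut and Temam \cite{ST}.
From there we take the idea of combining Smale's theorem \cite{Sm} with unique
continuation for the adjoint system.

\emph{On rough data:} Very weak solutions in fixed domains are constructed by
Maru\v si\'c-Paloka \cite{MP} and by Farwig, Galdi, and Sohr \cite{FGS}. For
Dirichlet control of Stokes flow in polygons see Gong, Mateos, Singler, and
Zhang \cite{GMSZ}. We use the same transposition method. Testing a derivative of
the solution map with high frequencies is a standard way to show ill-posedness;
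see Fujii \cite{Fu} for steady planar flows driven by a volume force. The
mechanism in our example is the classical steady streaming of an oscillatory
boundary layer.

\medskip
\noindent\textbf{Notation:}
We write $H^s=W^{s,2}$ and do not distinguish scalar, vector, and matrix valued
spaces. An exponent $q\in(2,\infty)$ is fixed; it is called $p$ in \cite{HK}. We
put $(\nabla w)_{ij}=\partial_jw_i$, $(a\otimes b)_{ij}=a_ib_j$, and
$A:B=\sum A_{ij}B_{ij}$. The divergence of a matrix is taken row by row. $R$ is
the rotation by $\pi/2$, $\nabla^\perp=R\nabla=(-\partial_2,\partial_1)$, and
$\curl\phi=\partial_1\phi_2-\partial_2\phi_1$. $B_r(X)$ is the open ball around
zero in $X$, $L(X,Y)$ is the space of bounded operators, and $\Subset$ denotes a
compact embedding. For operators, $\equiv$ means equality up to a compact
operator. Analytic means real analytic, and $c$ is a generic positive constant.

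\medskip
Structure of the paper: Section~\ref{sec:domain} fixes the geometry and the
spaces. Section~\ref{sec:systems} writes the FSI system as an analytic equation.
Its linearization is analyzed in Section~\ref{sec:linear}, and the main results
follow in Section~\ref{sec:diff}. The appendix contains the regularity theory
for the transformed Stokes system.

\section{The domain}\label{sec:domain}

The channel $D=(0,L_1)\times(0,L_2)$ has the inlet $\Gin=\{0\}\times(0,L_2)$,
the outlet $\Gout=\{L_1\}\times(0,L_2)$, and the horizontal walls $\Gwall$. The
body $\Om_1$ is the ring between two disjoint $C^\infty$ Jordan curves in $D$.
It is clamped on the inner curve $\Gamma_1$, and the outer curve $\Gamma$ is the
interface. The reference fluid domain $\Om$ is the part of $D$ outside $\Gamma$,
and $n$ is its outer normal. On $\Gamma$ we choose the unit tangent $\tau$ with
$n=R\tau$ and write $v'=\partial_\tau v$.

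\subsection{The flow map}
Let
\[
 E:=W^{2-1/q,q}(\Gamma),\qquad E_1:=W^{1-1/q,q}(\Gamma).
\]
Since $q>2$, the spaces $E_1$ and $W^{1,q}(\Om)$ are algebras of continuous
functions. For an interface displacement $\eta\in E$ let
$\cD\eta\in W^{2,q}(\Om)$ be the harmonic function with values $\eta$ on
$\Gamma$ and $0$ on $\partial D$. As in \cite{LSZ,HK} we set
\[
 \Phi:=\mathrm{id}+\cD\eta,\quad F:=\nabla\Phi,\quad J:=\det F,\quad
 K:=\cof F=JF^{-\top},\quad A:=F^{-1}K=A^\top .
\]
The admissible displacements form the set
\[
 \cO:=\{\eta\in E:\ \Phi\text{ is injective and }J>0\text{ on }\overline\Om\}.
\]
It is open, since $\Phi$ is bi-Lipschitz for $\eta\in\cO$. The physical fluid
domain is $\tilde\Om:=\Phi(\Om)\subset D$.

By odd reflection, $\cD\eta$ is smooth on $\overline\Om\setminus\Gamma$, and its
gradient vanishes at the four corners. Hence $A=K=I$ at the corners, and
$\eta\mapsto(A,K)$ is analytic from $\cO$ into $W^{1,q}(\Om)$ and into $C^k$ on
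compact subsets of $\overline\Om\setminus\Gamma$. The rows of $K$ are divergence
free (Piola's identity). From $K=RFR^\top$ we get
\begin{equation}\label{Kn}
 Kn=n\ \text{ on }\partial D,\qquad
 Kn=n+R\eta'=|\Phi'|\,\sn\ \text{ on }\Gamma,
\end{equation}
where $\st:=\Phi'/|\Phi'|$ and $\sn:=R\st$ are tangent and normal of the
deformed interface.

\subsection{Function spaces}\label{sec:spaces}
Let $\varphi\in H^1$ near a corner, and let $r$ be the distance to this corner.
Poincar\'e's inequality on circular arcs shows that, for either adjacent side,
\begin{equation}\label{hardy}
 \varphi/r\in L^2\text{ near the corner}
 \quad\Longleftrightarrow\quad
 r^{-1/2}\varphi\in L^2\text{ on that side},
\end{equation}
with corresponding estimates. The condition on the right, at both endpoints of a
side, defines the subspace $H^{1/2}_{00}$ of $H^{1/2}$. We denote by $\rho$ the
distance to the two corners of the inlet and put
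$H^1_\rho:=\{h\in H^1(\Om):h/\rho\in L^2\}$.

For $s\le1/2$ let $\cG_s$ be the closure of $C_c^\infty(\Gin)$ in $H^s(\R)$.
These spaces form an interpolation scale, with $\cG_s=H^s(\Gin)$ for $|s|<1/2$,
$\cG_{1/2}=H^{1/2}_{00}(\Gin)$, and $\cG_{-1/2}=H^{1/2}(\Gin)'$; see
\cite[Ch.~3 and App.~B]{McL}. Further,
\[
 \cG_{3/2}:=\{g\in H^{3/2}(\Gin)\cap H^1_0(\Gin):\
 \partial_2g_2\in H^{1/2}_{00}(\Gin)\},\qquad
 \bS:=(-\tfrac12,\tfrac12]\cup\{\tfrac32\}.
\]

\begin{remark}
The condition on the tangential component $g_2$ is not written in \cite{HK}, but
every control with a velocity in $H^2$ satisfies it. Indeed, $\partial_1w$
vanishes on the walls and $K-I=O(\rho)$. So the incompressibility condition
$K:\nabla w=0$ gives $\partial_2w_2\in H^1_\rho$, and \eqref{hardy} applies.
\end{remark}

We fix $\delta>0$ and three smooth cut-off functions with values in $[0,1]$. The
function $\chi\in C_c^\infty(D\cap\{x_1>\delta\})$ equals one near $\Gamma$; it
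may also be taken equal to one on any prescribed compact subset of $\Om$. The
functions $\zeta_1,\zeta_2$ depend only on $x_1$ and vanish near $x_1=0$, with
$\zeta_2=1$ for $x_1\ge\delta$ and $\zeta_1=1$ near $\supp\zeta_2$. For
velocity-pressure pairs $y=(w,p)$ on $\Om$ we use, with their natural norms,
\begin{align*}
 V&:=\{z\in H^1:\ z=0\text{ on }\Gin\cup\Gwall\cup\Gamma\},\\
 Z&:=(H^2\cap V)\times H^1,\qquad
 Z^q:=\{y\in Z:\ \chi y\in W^{2,q}\times W^{1,q}\},\\
 W_s&:=\{y\in H^{s+1/2}\times H^{-1}:\ \zeta_1y\in V\times L^2,\
 \zeta_2y\in Z^q\}\qquad(|s|\le\tfrac12),\\
 W_{3/2}&:=W_{1/2}\cap(H^2\times H^1).
\end{align*}
These spaces are separable and reflexive, and $p|_\Gamma\in E_1$ for $y\in W_s$.

\section{The considered systems}\label{sec:systems}

With $T(y):=\nu\nabla w\,A-pK$ and viscosity $\nu>0$, the FSI system of
\cite{LSZ,HK} on the reference domain is
\begin{equation}\label{FSI}
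\left\{
\begin{aligned}
 -\dv T(y)+\dv\big((w\otimes w)K\big)&=0,\quad K:\nabla w=0&&\text{in }\Om,\\
 w=g\ \text{ on }\Gin,\qquad w&=0&&\text{on }\Gwall\cup\Gamma,\\
 T(y)n&=0&&\text{on }\Gout,\\
 \dv\sigma[u]=0\ \text{ in }\Om_1,\qquad u&=0&&\text{on }\Gamma_1,\\
 u=\eta,\qquad\sigma[u]n_1&=pKn&&\text{on }\Gamma.
\end{aligned}\right.
\end{equation}
Here $n_1=-n$ and $\sigma[u]=\frac12\mathcal A(\nabla u+\nabla u^\top)$. The
elasticity tensor $\mathcal A\in C^\infty(\overline\Om_1)$ has the usual
symmetries and is uniformly positive definite on symmetric matrices.

\subsection{The fluid system}
We start with the transformed Stokes operator
\[
 \cL_\eta(z,\pi):=\big(-\dv T(z,\pi),\ K:\nabla z,\ T(z,\pi)n|_{\Gout}\big)
\]
and the data spaces
\begin{align*}
 Y&:=\{(f,h,t)\in L^2\times H^1_\rho\times H^{1/2}(\Gout):\
 t_2\in H^{1/2}_{00}(\Gout)\},\\
 Y^q&:=\{(f,h,t)\in Y:\ \chi f\in L^q,\ \chi h\in W^{1,q}\}.
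\end{align*}

\begin{lemma}\label{lem:stokes}
For every $\eta\in\cO$ the operator $\cL_\eta$ is an isomorphism $Z\to Y$ and
$Z^q\to Y^q$, and its weak form is an isomorphism
$V\times L^2\to V'\times L^2$. All three depend analytically on $\eta$.
\end{lemma}

The proof is given in Appendix~\ref{app}. Next we solve, for a matrix field $M$,
\begin{equation}\label{lin}
 -\dv T(y)+\dv M=0,\qquad K:\nabla w=0\quad\text{in }\Om,
\end{equation}
with the boundary conditions of the fluid in \eqref{FSI}. For $-1/2<s\le1/2$ we
put
\[
 \theta:=s+\tfrac12,\qquad\frac1a:=1-\frac{3\theta}4,\qquad
 \cM_s:=\{M\in L^a:\ \zeta_1M\in L^2,\ \zeta_2M\in W^{1,q}\},
\]
and $\cM_{3/2}:=W^{1,q}(\Om)$. The force $-\dv M$ is represented by
\[
 \ell_M(z):=\int_\Om M:\nabla z-\int_{\Gout}Mn\cdot z .
\]

\begin{definition}[Very weak solution]
For $g\in\cG_{-1/2}$ and $M\in\cM_s$, the pair
$\cS_\eta(g,M)=(w,p)\in L^2\times H^{-1}$ is defined by
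\begin{equation}\label{vw}
 \int_\Om w\cdot f-\langle p,h\rangle
 =\ell_M(z)-\langle g,T(z,\pi)n\rangle_{\Gin},
 \qquad(z,\pi):=\cL_\eta^{-1}(f,h,0),
\end{equation}
for all $(f,h)\in L^2\times H^1_0$.
\end{definition}

By Lemma~\ref{lem:stokes} the right hand side is a bounded functional of
$(f,h)$, so this determines $(w,p)$. If $g\in\cG_{1/2}$ and $M\in\cM_s\cap L^2$,
then \eqref{lin} has a unique weak solution in $H^1\times L^2$. By Green's
formula it satisfies \eqref{vw}.

\begin{proposition}\label{prop:S}
For $s\in\bS$ the map $\eta\mapsto\cS_\eta$ is analytic from $\cO$ into
$L(\cG_s\times\cM_s,W_s)$, and $\cS_\eta(g,M)$ satisfies \eqref{lin} almost
everywhere in $\{x_1>\delta\}$. Moreover, $\eta\mapsto\cS_\eta(\cdot,0)$ is
analytic into $L(\cG_{-1/2},L^2\times H^{-1})$.
\end{proposition}

\begin{proof}
Analyticity with $L^2\times H^{-1}$ as target space follows from \eqref{vw} and
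Lemma~\ref{lem:stokes}. We first prove the bounds in $W_s$. In (i) and (ii) let
$s\le1/2$.

(i) \emph{The global bound.} The velocity is the sum of three contributions. The
one of the integral over $\Gout$ lies in $H^1$. The one of $g$ is bounded
$\cG_{-1/2}\to L^2$ and $\cG_{1/2}\to H^1$, hence $\cG_s\to H^\theta$. The one
of $\int M:\nabla z$ is bounded $L^2\to H^1$, and $L^b\to L^2$ for each $b>1$
because $\nabla z\in H^1$ in \eqref{vw}. Since $1/a<1-\theta/2$, interpolation
shows that it is bounded $L^a\to H^\theta$.

(ii) \emph{The local bounds.} The space $\cG_{1/2}$ is dense in $\cG_s$. Setting
$M$ to zero outside $\{|M|\le k\}\cup\{\zeta_1=1\}$ shows that $\cM_s\cap L^2$
is dense in $\cM_s$. So we may assume that $y$ is a weak solution. For
$\zeta\in\{\zeta_1,\zeta_2\}$ and $z\in V$ we have
\begin{equation}\label{cut}
\begin{aligned}
 \int_\Om T(\zeta y):\nabla z&=\ell_M(\zeta z)
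 +\nu\int_\Om(w\otimes\nabla\zeta)A:\nabla z-\int_\Om T(y)\nabla\zeta\cdot z,\\
 K:\nabla(\zeta w)&=w\cdot K\nabla\zeta .
\end{aligned}
\end{equation}
On $\supp\nabla\zeta$ the coefficients are smooth, and
$z\otimes\nabla\zeta\in H^1_0$. Therefore the last two integrals are at most
$c\|y\|_{L^2\times H^{-1}}\|z\|_{H^1}$ in modulus. Also
\[
 |\ell_M(\zeta_1z)|\le c\|M\|_{\cM_s}\|z\|_{H^1}.
\]
The weak form of Lemma~\ref{lem:stokes} now bounds $\zeta_1y$ in $V\times L^2$.
For $\zeta=\zeta_2$, \eqref{cut} is the weak form of
$\cL_\eta(\zeta_2y)=(f,h,0)$ with
\[
 f=-\dv(\zeta_2M)+M\nabla\zeta_2-\nu\dv\big((w\otimes\nabla\zeta_2)A\big)
 -T(y)\nabla\zeta_2,\qquad h=w\cdot K\nabla\zeta_2 .
\]
These data are bounded in $Y^q$, by the bound for $\zeta_1y$ and since
$\chi\nabla\zeta_2=0$. This bounds $\zeta_2y$ in $Z^q$ and gives \eqref{lin} for
$x_1>\delta$.

(iii) \emph{The case $s=3/2$.} By odd reflection of $g$ across the walls and the
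trace theorem, we extend $g$ to $\bar g\in H^2(\Om)$ with $\bar g=0$ on $\Gwall$
and on $\supp\zeta_1$. By \eqref{hardy}, $\partial_1\bar g$ and
$\partial_2\bar g_2$ lie in $H^1_\rho$. As $K_{12}=O(\rho)$, so does
$K:\nabla\bar g$. Hence
\[
 \cS_\eta(g,M)=(\bar g,0)+\cL_\eta^{-1}\big(\dv(\nu\nabla\bar g\,A-M),
 -K:\nabla\bar g,0\big)\in W_{3/2}.
\]

(iv) \emph{Analyticity.} By a Neumann series, the isomorphisms of
Lemma~\ref{lem:stokes} persist on a small complex ball around any
$\eta_0\in\cO$. With bilinear pairings, (i)--(iii) hold uniformly on this ball.
Closed balls of the reflexive space $W_s$ are closed and convex in
$L^2\times H^{-1}$. So Cauchy's formula bounds the Taylor coefficients of
$\cS_\eta$ in the norm of $L(\cG_s\times\cM_s,W_s)$, and the Taylor series
converges in that norm.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $s\in\bS$. The product $(w\otimes\hat w)K$ of the velocities of two pairs is
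a bounded bilinear map $W_s\times W_s\to\cM_s$. It is compact in each argument
and analytic in $\eta$.
\end{lemma}

\begin{proof}
Functions in $W^{1,q}$ are multipliers on $\cM_s$, so we may drop $K$. For
$s=3/2$ we use $H^2\Subset W^{1,q}$. For $s\le1/2$, H\"older's inequality gives
$\|w\otimes\hat w\|_{\cM_s}\le c|w|_*|\hat w|_*$ with
\[
 |w|_*:=\|w\|_{L^{2a}}+\|\zeta_1w\|_{L^{2a/(a-1)}}+\|\zeta_1w\|_{L^{2q}}
 +\|\zeta_2w\|_{W^{1,2q}} .
\]
We conclude by $H^\theta\Subset L^{2a}$, by $H^1\Subset L^m$ for $m<\infty$, and
by $H^2\Subset W^{1,2q}$.
\end{proof}

\begin{lemma}[Higher regularity]\label{lem:boot}
Let $s\in\bS$, $\eta\in\cO$, and $y=(w,p)\in W_s$. Let $M=(w\otimes w)K$, or
$M=(w\otimes\hat w+\hat w\otimes w)K$ with the velocity $\hat w$ of a pair in
$W_{3/2}$. If $y-\cS_\eta(0,M)\in W_{3/2}$, then $y\in W_{3/2}$.
\end{lemma}

\begin{proof}
If $w\in H^\theta$ with $0<\theta<1$, then $M\in L^{1/(1-\theta)}$, and
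Proposition~\ref{prop:S} improves $\theta$ to $\min\{4\theta/3,1\}$. After
finitely many steps $w\in H^1$, so that $M\in W^{1,3/2}$. By
Lemma~\ref{lem:stokes}, the map from a force to the Stokes velocity is bounded
$L^{6/5}\to H^1$ and $L^2\to H^2$, hence $L^{3/2}\to H^{3/2}\subset W^{1,4}$. It
follows in turn that $M\in H^1$, $w\in H^2$, and $M\in\cM_{3/2}$.
Proposition~\ref{prop:S} gives the claim.
\end{proof}

\subsection{The elastic body and its load}
For $\eta\in E$ let $u[\eta]\in W^{2,q}(\Om_1)$ solve $\dv\sigma[u]=0$ with
$u=0$ on $\Gamma_1$ and $u=\eta$ on $\Gamma$. Put
$\Lambda\eta:=\sigma[u[\eta]]n_1$. We use three classical facts about this
Dirichlet-to-Neumann map; see \cite[Sec.~6.3]{Ci} and \cite{HW}. It is an
isomorphism $E\to E_1$. It is a classical pseudodifferential operator of order
one. By Korn's inequality,
$\int_\Gamma\Lambda v\cdot v\ge c_\Lambda\|v\|_{H^{1/2}}^2$ with $c_\Lambda>0$.

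By \eqref{Kn}, the last two lines of \eqref{FSI} amount to $u=u[\eta]$ and
\[
 \Lambda_p\eta=pn,\qquad\text{where}\quad\Lambda_pv:=\Lambda v-pRv' .
\]

\begin{definition}\label{def:stable}
A pressure $p$ with $p|_\Gamma\in E_1$ is \emph{stable} if there is $c>0$ with
\begin{equation}\label{stable}
 \int_\Gamma\Lambda_pv\cdot v\ge c\|v\|^2_{H^{1/2}(\Gamma)}
 \qquad\text{for all }v\in E .
\end{equation}
A solution of the FSI system is stable if its pressure is.
\end{definition}

Elements of $E_1$ are multipliers on $H^{1/2}(\Gamma)$, so
$|\int_\Gamma pRv'\cdot v|\le c_\Gamma\|p\|_{E_1}\|v\|_{H^{1/2}}^2$. Hence the
stable pressures form an open convex subset of $E_1$. It contains the ball of
radius $c_\Lambda/c_\Gamma$, and this radius scales linearly with $\mathcal A$.

\subsection{The coupled system}
Let $s\in\bS$ and $X_s:=E\times W_s$. For $\xi=(\eta,y)\in\cO\times W_s$ and
$g\in\cG_s$ we define
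\begin{equation}\label{F}
 \cF(\xi,g):=\Big(\Lambda\eta-pKn,\ \ y-\cS_\eta\big(g,(w\otimes w)K\big)\Big)
 \in E_1\times W_s .
\end{equation}
By Proposition~\ref{prop:S} and Lemma~\ref{lem:conv}, $\cF$ is analytic.

\begin{definition}
A \emph{solution} is a zero $(\xi,g)$ of $\cF$. It is \emph{regular} if
$\partial_\xi\cF(\xi,g)\colon X_s\to E_1\times W_s$ is an isomorphism.
\end{definition}

For $s=3/2$ these are the strong solutions of \eqref{FSI} considered in
\cite{HK}: we have $u\in W^{2,q}(\Om_1)$, $y\in H^2\times H^1$, and
$\chi y\in W^{2,q}\times W^{1,q}$. Since $\eta\mapsto u[\eta]$ is bounded and
linear, analyticity of $\eta$ is equivalent to analyticity of $u$.

\section{The linearized equations}\label{sec:linear}

Let $s\in\bS$ and let $(\eta,y,g)$ be a solution. A dot denotes a variation. Let
$\cQ\in L(E,W_s)$ be the derivative of $\cS_\eta(g,(w\otimes w)K)$ with respect
to $\eta$, for fixed $g$ and $w$. The derivative of $\cF$ is
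\begin{equation}\label{dF}
\begin{aligned}
 \cF'(v,\dot y,\dot g)&=\big(\Lambda_pv-\dot pKn,\ \
 \dot y-\cQ v-\cS_\eta(\dot g,\dot M)\big),\\
 \dot M&:=(\dot w\otimes w+w\otimes\dot w)K .
\end{aligned}
\end{equation}

\subsection{The variation of the pressure load}
For $x_1>\delta$ let $G:=\nabla w\,F^{-1}$ be the physical velocity gradient. We
have $\tr G=0$, and $G\st=0$ on $\Gamma$. Therefore
$G=\omega\,\st\otimes\sn$ on $\Gamma$, with a shear rate $\omega\in E_1$.

\begin{lemma}\label{lem:pressure}
Write $\cQ v=(\dot w,\dot p)$. As operators from $E$ to $E_1$ acting on $v$,
\[
 \dot p\,Kn\equiv2\nu\omega\,(\sn\otimes\sn)\,v' .
\]
\end{lemma}

\begin{proof}
(i) \emph{Reduction.} Put $\dot F=\nabla\cD v$ and $\dot K=\cof\dot F$. We have
$T(y)=(\nu G-pI)K$ and $K:\nabla w=J\tr G$. Differentiating \eqref{lin} with
respect to $\eta$ gives, for $x_1>\delta$,
\begin{align*}
 -\dv T(\cQ v)&=-\nu\dv(G\dot FA)+\dv\big((\nu G-pI-w\otimes w)\dot K\big),\\
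 K:\nabla\dot w&=K:(G\dot F).
\end{align*}
By Piola's identity, the last term of the first line contains no derivative of
$\dot K$. With $B:=\chi G\in W^{1,q}(\Om)$ it follows that
\begin{equation}\label{red}
 \cL_\eta(\chi\cQ v)\equiv\big(-\nu\dv(B\dot FA),\ K:(B\dot F),\ 0\big)
 \quad\text{in }L(E,Y^q).
\end{equation}
Indeed, the difference is bounded by
$c\|\dot F\|_{L^\infty}+c\|\zeta_2\cQ v\|_{W^{1,q}\times L^q}$, and
$W^{1,q}\Subset L^\infty$, $Z\Subset W^{1,q}\times L^q$.

For any $\eta\in\cO$ and any $B\in W^{1,q}$ vanishing on $\partial D$, apply
$\cL_\eta^{-1}$ to the right hand side of \eqref{red}, and let $\cR(\eta,B)v$ be
the trace of the resulting pressure on $\Gamma$. By \eqref{Kn} it suffices to
prove, for all such $\eta,B$ and all $\omega\in E_1$, that
\begin{equation}\label{claim}
 B|_\Gamma=\omega\,\st\otimes\sn\quad\Longrightarrow\quad
 \cR(\eta,B)v\equiv2\nu\omega\,|\Phi'|^{-1}\,\sn\cdot v' .
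\end{equation}
Write $B=\chi\cD(\omega\,\st\otimes\sn)+B_0$ with $B_0\in W^{1,q}_0(\Om)$. By
Lemma~\ref{lem:stokes}, both operators in \eqref{claim} depend continuously, in
$L(E,E_1)$, on $(\eta,\omega,B_0)\in\cO\times E_1\times W_0^{1,q}$. Norm limits
of compact operators are compact. So we may assume that $\eta$ and $\omega$ are
smooth and that $B_0\in C_c^\infty(\Om)$.

(ii) \emph{The smooth case.} We pass to $\tilde\Om$, keep the names of the
functions, and set $\sv:=(\cD v)\circ\Phi^{-1}$. The system that defines $\cR$
becomes
\begin{equation}\label{phys}
 -\nu\Delta z+\nabla\pi=-\nu\dv(B\nabla\sv),\qquad\dv z=\tr(B\nabla\sv),
\end{equation}
with homogeneous boundary conditions. Let $\psi\in W^{2,q}(\tilde\Om)$ be
harmonic, with $\psi=\omega\,\sn\cdot\sv$ on $\Phi(\Gamma)$ and $\psi=0$ on
$\partial D$. Let $d$ be smooth and supported near $\Phi(\Gamma)$, with $d=0$
and $\nabla d=\sn$ on $\Phi(\Gamma)$. The function $d\psi$ has zero boundary
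values, and
\[
 \Delta(d\psi)=2\nabla d\cdot\nabla\psi+\psi\Delta d\in W^{1,q}.
\]
Hence $d\psi\in W^{3,q}$, and
\[
 z_0:=B\sv+\nabla^\perp(d\psi),\qquad\pi_0:=2\nu\,\nabla d\cdot\nabla^\perp\psi
\]
defines a pair in $W^{2,q}\times W^{1,q}$ that vanishes near $\partial D$. On the
interface, $z_0=\omega(\sn\cdot\sv)\st-\psi\st=0$.

We insert $(z_0,\pi_0)$ into \eqref{phys}. The highest derivatives of $\sv$
cancel in both equations. The second derivatives of $\psi$ contribute
\[
 2\nu\big(\nabla^2\psi\,R^\top-R\,\nabla^2\psi\big)\nabla d ,
\]
which is zero because $\nabla^2\psi$ is symmetric and trace free. So the
residual is bounded in $L^q\times W^{1,q}$ by
$c\|\sv\|_{W^{1,q}}+c\|\psi\|_{W^{1,q}}$, and it depends compactly on $v$. By
Lemma~\ref{lem:stokes}, on the interface
\[
 \pi\equiv\pi_0=2\nu\,\partial_\st\psi
 \equiv2\nu\omega\,\sn\cdot\partial_\st\sv .
\]
This is \eqref{claim}, since $\partial_\st\sv=v'/|\Phi'|$.
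\end{proof}

\subsection{The Fredholm property}
The matrix in Lemma~\ref{lem:pressure} is symmetric. The next lemma shows that
its size then plays no role.

\begin{lemma}\label{lem:interface}
Let $p$ be stable and let $S\in E_1$ be a real symmetric matrix field. Then
$v\mapsto\Lambda_pv-Sv'$ is Fredholm of index zero from $E$ to $E_1$. Moreover,
$\Lambda_p$ is an isomorphism.
\end{lemma}

\begin{proof}
We parametrize $\Gamma$ by arc length $\varsigma$ and work with complex Fourier
series. Let $P_+$ and $P_-$ be the Riesz projections onto the frequencies
$k\ge0$ and $k<0$. Let $\mathcal J\colon E\to E_1$ be the isomorphism with
symbol $1+|k|$. Let $\lambda_\pm(\varsigma)$ be the values of the principal
symbol of $\Lambda$ at the covectors $\pm1$. For $0\le t\le1$,
\[
 \Lambda_{tp}-tS\partial_\tau\equiv(m_+P_++m_-P_-)\mathcal J,\qquad
 m_\pm:=\lambda_\pm\mp it(pR+S)\in E_1 .
\]
By convexity $tp$ is stable. We apply \eqref{stable} to the real and imaginary
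parts of $e^{\pm ik\varsigma}\varphi(\varsigma)b$, with $\varphi$ smooth and
real and $b\in\mathbb C^2$. Adding, dividing by $k$, and letting $k\to\infty$,
we find
\[
 \int_\Gamma\varphi^2\operatorname{Re}\big((\lambda_\pm\mp itpR)b\cdot\bar b\big)
 \ge c|b|^2\int_\Gamma\varphi^2 .
\]
Since $\varphi$ is arbitrary and $Sb\cdot\bar b$ is real, this gives
$\operatorname{Re}(m_\pm b\cdot\bar b)\ge c|b|^2$ at every point. Hence $m_\pm$
is invertible, with $m_\pm^{-1}\in E_1$.

The commutator of $P_\pm$ with a trigonometric polynomial has finite rank. By
density, its commutator with any element of the algebra $E_1$ is compact on
$E_1$. So $m_+^{-1}P_++m_-^{-1}P_-$ is a two-sided inverse of $m_+P_++m_-P_-$ up
to compact operators. Thus our operators are Fredholm for all $t$, and their
index is that of $\Lambda$, which is zero. Finally, $\Lambda_p$ is injective by
\eqref{stable}.
\end{proof}

\begin{proposition}\label{prop:fredholm}
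For $s\in\bS$, the operator $\partial_\xi\cF$ is Fredholm of index zero at every
stable solution.
\end{proposition}

\begin{proof}
In \eqref{dF} with $\dot g=0$, the term $\cS_\eta(0,\dot M)$ is compact by
Lemma~\ref{lem:conv}, and we drop it. In the variables $(v,\dot y-\cQ v)$ the
remaining operator is triangular. One diagonal entry is the identity of $W_s$.
By Lemma~\ref{lem:pressure} the other is
$\Lambda_p-2\nu\omega(\sn\otimes\sn)\partial_\tau$ up to a compact operator. Now
Lemma~\ref{lem:interface} applies.
\end{proof}

\subsection{Surjectivity with respect to state and control}

\begin{proposition}\label{prop:onto}
For $s=3/2$, the operator
$\cF'\colon X_{3/2}\times\cG_{3/2}\to E_1\times W_{3/2}$ is onto at every stable
solution.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:fredholm} the range is closed. Let
$(\mu_1,\mu_2)\in E_1'\times W_{3/2}'$ annihilate it. Taking $v=0$ in
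\eqref{dF}, we get
\begin{equation}\label{ann}
 \mu_2\big(\dot y-\cS_\eta(\dot g,\dot M)\big)=\mu_1(\dot pKn)
 \qquad\text{for all }\dot y\in W_{3/2},\ \dot g\in\cG_{3/2}.
\end{equation}
With $q'=q/(q-1)$, define $\phi\in L^{q'}(\tilde\Om)$ by
\[
 \int_\Om(\phi\circ\Phi)\cdot f=\mu_2\big(\cL_\eta^{-1}(f,0,0)\big),
 \qquad f\in L^q(\Om).
\]

(i) \emph{The adjoint equation holds across the inlet.} Let $\Om^*$ be the union
of $\tilde\Om$ and a small disc centered at the midpoint of $\Gin$. Extend
$\phi$ by zero, and extend $\tilde w:=w\circ\Phi^{-1}$ to an element of
$H^2(\Om^*)$. Let $z,\pi\in C_c^\infty(\Om^*)$ with $\dv z=0$. In \eqref{ann} we
choose $\dot y=(z,\pi)\circ\Phi$ and $\dot g=z|_{\Gin}$. The right hand side
vanishes, and
\[
 \dot y-\cS_\eta(\dot g,\dot M)
 =\cL_\eta^{-1}\big(-\dv T(\dot y)+\dv\dot M,0,0\big).
\]
After a change of variables we obtain
\[
 \int_{\Om^*}\phi\cdot\big(-\nu\Delta z+\nabla\pi+(\tilde w\cdot\nabla)z
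 +(z\cdot\nabla)\tilde w\big)=0 .
\]
Hence $\dv\phi=0$, and $\varpi:=\curl\phi$ satisfies
\begin{equation}\label{adj}
 \Delta\phi=\nabla^\perp\varpi,\qquad
 \nu\Delta\varpi=\curl\big((\nabla\tilde w)^\top\phi
 -\dv(\phi\otimes\tilde w)\big)\quad\text{in }\Om^* .
\end{equation}

(ii) \emph{Regularity.} All spaces in this step are local. We have
$\tilde w\in L^\infty$ and $\nabla\tilde w\in L^m$ for all $m<\infty$. So
\eqref{adj} gives $\varpi\in L^b$ and $\phi\in W^{1,b}$ for $1<b<q'$. In
particular $\phi\in L^m$ for some $m>2$. Using \eqref{adj} twice more, we get
$\phi\in H^1$ and then $\phi\in H^2$. As $\phi\dv\tilde w=0$ almost everywhere,
the second equation now yields
\[
 |\nu\Delta\varpi+\tilde w\cdot\nabla\varpi|\le c|\nabla\tilde w||\nabla\phi| .
\]
Thus $U:=(\phi,\varpi)$ lies in $H^2$, and
$|\Delta U|\le c(1+|\nabla\tilde w|)|\nabla U|$.

(iii) \emph{Unique continuation.} We use Carleman's similarity principle. Since
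$U$ is real, $\Theta:=(\partial_1-i\partial_2)U$ has modulus $|\nabla U|$. Hence
$\bar\partial\Theta=C\Theta$ with a matrix field $C\in L^4_{\rm loc}$. On a
small disc, with Cauchy transform $\mathcal T$, the equation
$\Xi=I+\mathcal T(C\Xi)$ is solved by contraction in $L^\infty$. The solution
belongs to $W^{1,4}$ and is uniformly close to $I$, and $\Xi^{-1}\Theta$ is
holomorphic. Therefore the interior of the zero set of $\Theta$ is closed in the
connected set $\Om^*$. It contains $\Om^*\cap\{x_1<0\}$. Thus $\Theta=0$, and
$\phi=0$.

(iv) \emph{Conclusion.} For every $\dot y\in W_{3/2}$ we have
$\cS_\eta(0,\dot M)=\cL_\eta^{-1}(-\dv\dot M,0,0)$ with $\dv\dot M\in L^q$. So
\eqref{ann} with $\dot g=0$ reduces to
\begin{equation}\label{ann2}
 \mu_2(\dot y)=\mu_1(\dot pKn).
\end{equation}
Every scalar function in $E_1$ is the trace of some $\dot p\in W^{1,q}$ that
vanishes near $\partial D$. For such $\dot p$ we have
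$(0,\dot p)=\cL_\eta^{-1}(K\nabla\dot p,0,0)$, so $\mu_2(0,\dot p)=0$. Hence the
right hand side of \eqref{ann2} vanishes for all traces $\dot p|_\Gamma$, and
$\mu_2=0$. By \eqref{dF}, $\mu_1(\Lambda_pv)=0$ for all $v\in E$.
Lemma~\ref{lem:interface} gives $\mu_1=0$.
\end{proof}

\section{Differentiability}\label{sec:diff}

\subsection{The control to state map}
Recall that $\partial\Om_1$ and $\mathcal A$ are smooth, and that $\eta\in\cO$
for every solution.

\begin{theorem}\label{thm:main}
Let $s=3/2$ or $-1/2<s\le1/2$.
\begin{itemize}
\item[(i)] The set $\cG_s^*$ of those $g\in\cG_s$ for which every stable
solution $(\xi,g)$ is regular is a dense $G_\delta$ subset of $\cG_s$. For each
such solution there are neighborhoods $\mathcal U\subset\cG_s$ of $g$ and
$\mathcal V\subset X_s$ of $\xi$ such that every control in $\mathcal U$ has
exactly one state in $\mathcal V$. This state is stable, and the control to
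state map $\mathcal U\to X_s$ is analytic.
\item[(ii)] For $s=3/2$ the stable solutions form an analytic submanifold
$\Sigma$ of $X_{3/2}\times\cG_{3/2}$. The regular solutions are open and dense
in the connected component of $\Sigma$ that contains $(0,0)$.
\item[(iii)] There are $r,\tilde r>0$ such that every $g\in B_r(\cG_s)$ has
exactly one state $\Pi(g)\in B_{\tilde r}(X_s)$. It is stable and regular, and
\[
 \Pi\colon B_r(\cG_s)\to X_s
\]
is analytic. Moreover, $\Pi$ is analytic from the open subset
$\cG_{3/2}\cap B_r(\cG_s)$ of $\cG_{3/2}$ into $X_{3/2}$.
\end{itemize}
\end{theorem}

The main theorem of \cite{HK} corresponds to (iii) with $s=3/2$ and with $C^1$
in place of analytic.

\begin{proof}
Near a stable regular solution, the local statement in (i) follows from the
analytic implicit function theorem and the openness of stability.

\emph{Step 1: $\cG_s^*$ is a $G_\delta$ set.} Let $(\xi_0,g_0)$ be a stable
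solution. By Proposition~\ref{prop:fredholm} there is an operator $C$ of finite
rank such that $\partial_\xi\cF(\xi_0,g_0)+C$ is invertible. We apply the
inverse function theorem to $(\xi,g)\mapsto(\cF(\xi,g)+C\xi,g)$. It yields a
closed ball $\mathcal B$ around $(\xi_0,g_0)$, contained in the domain of $\cF$,
in which all solutions are stable and any two of them satisfy
\[
 \|\xi-\hat\xi\|_{X_s}\le c\|g-\hat g\|_{\cG_s}+c\|C(\xi-\hat\xi)\| .
\]
So a sequence of solutions in $\mathcal B$ with convergent controls has a
convergent subsequence. A limit of nonregular solutions is nonregular. Therefore
the controls of the nonregular solutions in $\mathcal B$ form a closed set. By
separability, countably many such balls cover all stable solutions. Thus
$\cG_s\setminus\cG_s^*$ is a countable union of closed sets.

\emph{Step 2: density for $s=3/2$.} At a stable solution $\cF'$ is onto by
Proposition~\ref{prop:onto}. Its kernel is complemented because
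$\partial_\xi\cF$ is Fredholm. Hence $\Sigma$ is a separable analytic
submanifold with tangent space $\ker\cF'$. Consider the projection
$\Sigma\to\cG_{3/2}$. Since $\cF'$ is onto, the kernel and cokernel of its
differential are isomorphic to those of $\partial_\xi\cF$. So it is a smooth
Fredholm map of index zero, and its set of regular values is $\cG^*_{3/2}$. By
Smale's theorem \cite{Sm}, the regular values of a smooth Fredholm map between
second countable Banach manifolds form a residual set. Hence $\cG^*_{3/2}$ is
dense.

\emph{Step 3: density for $s\le1/2$.} Let $g\in\cG^*_{3/2}$, and let
$\xi\in X_s$ be a stable state for $g$. Since $\cS_\eta(g,0)\in W_{3/2}$,
Lemma~\ref{lem:boot} gives $\xi\in X_{3/2}$. Consequently $\cQ$ maps $E$ into
$W_{3/2}$. If $(v,\dot y)\in X_s$ lies in the kernel of $\partial_\xi\cF$, then
$\dot y-\cS_\eta(0,\dot M)=\cQ v$, and Lemma~\ref{lem:boot} gives
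$\dot y\in W_{3/2}$. As $g\in\cG^*_{3/2}$, we get $(v,\dot y)=0$. By
Proposition~\ref{prop:fredholm} the solution is regular in $X_s$. Thus
$\cG^*_{3/2}\subset\cG_s^*$. The embedding $\cG_{3/2}\subset\cG_s$ is continuous
and dense, so (i) is proved.

\emph{Step 4: proof of (ii).} Near a point of $\Sigma$, and with $C$ as in
Step~1, the nonregular solutions are the zeros of the analytic function
\[
 \det\Big(\big(I-C(\partial_\xi\cF+C)^{-1}\big)\big|_{\operatorname{ran}C}\Big)
\]
on $\Sigma$. By the identity theorem, the interior of the set of nonregular
solutions is open and closed in $\Sigma$. At $(0,0)$ we have
$\partial_\xi\cF(v,\dot y)=(\Lambda v-\dot pn,\dot y)$, which is invertible. So
this interior does not meet the component of $(0,0)$.

\emph{Step 5: proof of (iii).} The same formula shows that $(0,0)$ is regular
for every $s\in\bS$, and it is stable. This gives $r$, $\tilde r$, and $\Pi$.
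Let $g\in\cG_{3/2}\cap B_r(\cG_s)$. Then $\Pi(g)\in X_{3/2}$ by
Lemma~\ref{lem:boot}. The operator $\partial_\xi\cF$ is injective on
$X_{3/2}\subset X_s$, hence invertible there by
Proposition~\ref{prop:fredholm}. We obtain an analytic branch with values in
$X_{3/2}$ on a neighborhood of $g$ in $\cG_{3/2}$. By uniqueness in
$B_{\tilde r}(X_s)$ it coincides with $\Pi$ near $g$.
\end{proof}

The next statement shows that stability does not restrict the Reynolds number.

\begin{corollary}
Let $s\in\bS$. For all $g$ in a dense $G_\delta$ subset of $\cG_s$ the following
holds. If $y\in W_s$ is any flow past the undeformed body, that is,
$y=\cS_0(g,w\otimes w)$, then for all large $\kappa$ the FSI system with
elasticity tensor $\kappa\mathcal A$ and control $g$ has a stable regular state,
and this state tends to $(0,y)$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
For the map $(y,g)\mapsto y-\cS_0(g,w\otimes w)$, the derivative in $y$ is a
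compact perturbation of the identity. The proof of Proposition~\ref{prop:onto}
with $\mu_1=0$ and Steps 1--3 above apply to this map. So for $g$ in a dense
$G_\delta$ set the derivative in $y$ is invertible at all its zeros. With
$\varepsilon=1/\kappa$, write the first component of \eqref{F} as
$\Lambda\eta-\varepsilon pKn$. At $\varepsilon=0$ and $\xi=(0,y)$ the derivative
in $\xi$ is triangular and invertible, and the implicit function theorem
applies. The pressures stay bounded in $E_1$, so they are stable for large
$\kappa$.
\end{proof}

\subsection{Optimality of the range of control spaces}
For $g\in C_c^\infty(\Gin)$ we expand the velocity of $\Pi(tg)$ as
$t\,w^{(1)}[g]+t^2w^{(2)}[g]+O(t^3)$. By Theorem~\ref{thm:main}(iii) the
coefficients do not depend on $s\in\bS$.

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] There is no constant $c$ such that
$\|w^{(2)}[g]\|_{L^2(\Om)}\le c\|g\|^2_{\cG_{-1/2}}$ for all
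$g\in C_c^\infty(\Gin)$.
\item[(ii)] There are $g_k\in C_c^\infty(\Gin)$ with $g_k\to0$ in $\cG_s$ for
all $s<-1/2$, such that $w^{(2)}[g_k]$ converges weakly in $L^2(\Om)$ to a field
that vanishes on no nonempty open set.
\end{itemize}
In particular, for $s\le-1/2$ no $C^2$ map from a neighborhood of zero in
$\cG_s$ into $L^2(\Om)$ agrees with the velocity of $\Pi$ on the controls that
are small in $\cG_{3/2}$.
\end{proposition}

\begin{proof}
Expanding \eqref{F} gives $y^{(1)}=\cS_0(g,0)$,
$\eta^{(1)}=\Lambda^{-1}(p^{(1)}n)$, and
\begin{equation}\label{second}
 y^{(2)}=\cS_0\big(0,w^{(1)}\otimes w^{(1)}\big)
 +\big(\partial_\eta\cS_\eta|_{\eta=0}\,\eta^{(1)}\big)(g,0).
\end{equation}

\emph{Step 1: a boundary layer.} Let $\Psi(x):=e^{-x_1}(\sin x_2+x_1\cos x_2)$
and
\[
 U:=\nabla^\perp\Psi
 =e^{-x_1}\big(x_1\sin x_2-\cos x_2,\ (1-x_1)\cos x_2-\sin x_2\big).
\]
Then $\Delta U=\nabla(2e^{-x_1}\sin x_2)$. The mean of $U_1U_2$ over a period in
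$x_2$ is $-\frac12e^{-2x_1}$, and its integral over $x_1>0$ is $-\frac14$.

Let $\alpha\in C_c^\infty(0,L_2)$. Let $\beta(x_1)$ be smooth, equal to one near
$0$, and equal to zero for $x_1\ge\inf\supp\zeta_1$. Put
\[
 v_k:=k^{-1/2}\nabla^\perp\big(\beta(x_1)\alpha(x_2)\Psi(kx)\big),\qquad
 \pi_k:=2\nu k^{3/2}\beta\alpha\,e^{-kx_1}\sin kx_2,\qquad
 g_k:=v_k|_{\Gin}.
\]
Then $v_k=k^{1/2}\beta\alpha\,U(kx)+O(k^{-1/2}e^{-kx_1/2})$. Moreover,
\[
 g_k=k^{1/2}\alpha\,U(0,kx_2)-k^{-1/2}\alpha'\sin(kx_2)\,e_1 .
\]
For a test function $\varphi$ we have
$k^{-s}\|e^{\pm ikx_2}\varphi\|_{H^s(\R)}\to\|\varphi\|_{L^2}$. Hence, with $c$
independent of $\alpha$,
\begin{equation}\label{gk}
 \limsup_{k\to\infty}k^{-s-1/2}\|g_k\|_{\cG_s}\le c\|\alpha\|_{L^2}
 \qquad(s\le-\tfrac12).
\end{equation}

In the residual $f_k:=-\nu\Delta v_k+\nabla\pi_k$ the terms of order $k^{5/2}$
cancel, so $|f_k|\le ck^{3/2}e^{-kx_1/2}$. We write $f_k=\dv M_k$ with
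$M_k:=-\big(\int_{x_1}^\infty f_k\big)\otimes e_1$. The field $M_k$ vanishes on
$\supp\zeta_1$, and $|M_k|\le ck^{1/2}e^{-kx_1/2}$. Thus
$\|M_k\|_{\cM_0}=\|M_k\|_{L^{8/5}}\le ck^{-1/8}$, and by
Proposition~\ref{prop:S} with $s=0$,
\[
 y^{(1)}[g_k]-(v_k,\pi_k)=\cS_0(0,M_k)\to0\quad\text{in }W_0 .
\]
In particular $w^{(1)}[g_k]-v_k\to0$ in $L^4(\Om)$ and in $H^2$ near the outlet,
and $\eta^{(1)}[g_k]\to0$ in $E$.

\emph{Step 2: the limit.} Let $f\in L^2$ and $(z,\pi)=\cL_0^{-1}(f,0,0)$. The
controls $g_k$ are bounded in $\cG_{-1/2}$. By the last statement of
Proposition~\ref{prop:S}, the second term in \eqref{second} tends to zero in
$L^2\times H^{-1}$. Since $v_k$ is bounded in $L^2$ and $\nabla z\in L^4$,
\eqref{vw} gives
\[
 \int_\Om w^{(2)}[g_k]\cdot f=\int_\Om(v_k\otimes v_k):\nabla z+o(1).
\]
We have $|v_k|^2\le cke^{-kx_1}$. By the trace theorem, the $v_k\otimes v_k$ are
therefore bounded as functionals on $H^1$. On smooth functions, hence on $H^1$,
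they converge to $\alpha^2\,\overline{U\otimes U}$ times the length measure on
$\Gin$. Here the bar denotes the mean in $x_2$ integrated over $x_1>0$. On
$\Gin$ we have $\partial_2z=0$ and $\partial_1z_1=0$, so only the entry
$\partial_1z_2$ contributes. Using \eqref{vw} once more, we get
\begin{equation}\label{limit}
 \lim_{k\to\infty}\int_\Om w^{(2)}[g_k]\cdot f
 =-\frac14\int_{\Gin}\alpha^2\,\partial_1z_2
 =-\frac1{4\nu}\int_\Om w^{(1)}[\alpha^2e_2]\cdot f .
\end{equation}

\emph{Step 3: conclusion.} For $\alpha\ne0$ the Stokes flow
$w^{(1)}[\alpha^2e_2]$ is nonzero and real analytic in the connected set $\Om$.
Together with \eqref{gk} this proves (ii).

Suppose that the estimate in (i) holds. Choose an unbounded function
$t\in H^{1/2}_{00}(\Gin)$, let $z$ be its lifting from Lemma~\ref{lem:lift}, and
put $\pi=0$ and $f=-\nu\Delta z$. Then \eqref{gk} and \eqref{limit} give
$|\int\alpha^2t|\le c\int\alpha^2$ for all $\alpha\in C_c^\infty(0,L_2)$. So $t$
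is bounded, a contradiction.
\end{proof}

\appendix
\section{Regularity for the transformed Stokes system}\label{app}

We quote three results on weak solutions of $-\nu\Delta z+\nabla\pi=f$,
$\dv z=h$. Each comes with the corresponding estimate.
\begin{itemize}
\item[(R1)] In a rectangle, let $z\in H^1_0$, $f\in L^2$, $h\in H^1$, and
$h/r\in L^2$, where $r$ is the distance to the vertices. Then
$(z,\pi)\in H^2\times H^1$ (Kellogg and Osborn \cite{KO}).
\item[(R2)] In a rectangle, let $z=0$ on the horizontal sides and
$\nu\partial_nz-\pi n=0$ on the vertical sides, and let $f\in L^2$, $h=0$. Then
$(z,\pi)\in H^2\times H^1$ (Bene\v s and Ku\v cera \cite[Thm.~A.1]{BK}).
\item[(R3)] In the interior, and up to a smooth part of the boundary on which
$z=0$, data $(f,h)\in L^m\times W^{1,m}$ with $2\le m<\infty$ give
$(z,\pi)\in W^{2,m}\times W^{1,m}$ locally \cite[Ch.~IV]{Ga}.
\end{itemize}

\begin{lemma}\label{lem:lift}
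Let $t\in H^{1/2}_{00}$ be a scalar function on a vertical side of a rectangle.
There is a divergence free $z\in H^2\cap H^1_0$, supported in a prescribed strip
along that side, with $\partial_1z=te_2$ on the side and
$\|z\|_{H^2}\le c\|t\|_{H^{1/2}_{00}}$.
\end{lemma}

\begin{proof}
Let the side be $\{0\}\times(0,L_2)$, and extend $t$ by zero to an element of
$H^{1/2}(\R)$. By a partition of unity and symmetry we may assume
$\supp t\subset[0,L_2)$. Take $j\in C_c^\infty(0,1)$ with $\int j=1$, and put
\[
 \psi(x):=\frac{x_1^2}2\int_0^1t(x_2-x_1\varsigma)j(\varsigma)\,d\varsigma .
\]
Its Fourier transform in $x_2$ is $\frac12x_1^2\hat j(x_1k)\hat t(k)$. Hence
$\psi\in H^3$ for bounded $x_1>0$, and $\psi=\partial_1\psi=0$,
$\partial_1^2\psi=t$ at $x_1=0$. Moreover, $\psi=0$ for $x_2\le0$, and also near
$x_2=L_2$ if $x_1$ is small. We cut off $\psi$ in $x_1$ and take
$z=\nabla^\perp\psi$.
\end{proof}

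\begin{proof}[Proof of Lemma~\ref{lem:stokes}]
(i) \emph{The weak form.} On the Lipschitz domain $\tilde\Om$ this is the usual
mixed Stokes problem. The viscous form is coercive. The divergence maps onto
$L^2$ because the values on the outlet are free. So the weak form is an
isomorphism.

(ii) \emph{Boundedness.} Let $(z,\pi)\in Z$. The derivative $\partial_1z$
vanishes on $\Gwall$, and $\partial_2z$ vanishes on $\Gin$. By \eqref{hardy},
$K:\nabla z\in H^1_\rho$. On $\Gout$ the second component of $T(z,\pi)n$ is
$\nu(A_{11}\partial_1z_2+A_{21}\partial_2z_2)$. It lies in $H^{1/2}_{00}$, by
\eqref{hardy} and since $A_{21}$ vanishes at the corners. The other bounds hold
because $W^{1,q}$ functions are multipliers on $H^1$ and on $W^{1,q}$. As
$\cL_\eta$ is linear in $(A,K)$, it is analytic in $\eta$. By (i) it is
injective.

(iii) \emph{Regularity near $\partial D$.} Consider the weak solution for data
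in $Y$. Near $\partial D$ the map $\Phi$ is smooth, and it fixes $\partial D$
pointwise. So we may work with the constant coefficient system in $\tilde\Om$,
with data in the same spaces. We localize by cut-off functions that are constant
near each corner and near the outlet. The piece along the inlet and the walls
belongs to $H^2\times H^1$ by (R1).

The piece along the outlet solves a Stokes problem in a thin rectangle
$D'=(L_1-\varepsilon,L_1)\times(0,L_2)$, with traction data on both vertical
sides. We extend its divergence to an $H^1$ function with mean zero on a longer
rectangle, vanishing near the vertices of that rectangle. By (R1) this is the
divergence of a field in $H^2\cap H^1_0$, which we subtract. By \eqref{hardy}
the tangential tractions remain in $H^{1/2}_{00}$. We remove them by
Lemma~\ref{lem:lift}, and we remove the normal tractions by subtracting a
pressure in $H^1$. Now (R2) applies in $D'$.

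(iv) \emph{Regularity near $\Gamma$.} If $\eta$ is smooth, (iii) and (R3) show
that $\cL_\eta$ is onto for both pairs of spaces. Now let $\eta\in\cO$ be
arbitrary, $m\in\{2,q\}$, and $x_0\in\Om\cup\Gamma$. After a linear change of
variables, the operator with coefficients frozen at $x_0$ is the Stokes operator
on a domain with smooth interface. So it obeys the estimate in (R3). On pairs
$(z,\pi)\in W^{2,m}\times W^{1,m}$ supported close enough to $x_0$, it differs
from $\cL_\eta$ in $L^m\times W^{1,m}$ by at most
\[
 \varepsilon\|(z,\pi)\|_{W^{2,m}\times W^{1,m}}
 +c\|(\nabla z,\pi)\|_{L^{m^*}},\qquad\frac1{m^*}=\frac1m-\frac1q,
\]
with $\varepsilon$ as small as we like. Here $W^{1,m}\Subset L^{m^*}$. We
combine these estimates by a partition of unity and use Ehrling's lemma, (i),
and (iii). With $m=2$ we obtain $\|y\|_Z\le c\|\cL_\eta y\|_Y$ for $y\in Z$.
With $m=q$, applied to $\chi y$, we obtain
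$\|y\|_{Z^q}\le c\|\cL_\eta y\|_{Y^q}$ for $y\in Z^q$.

Thus $\cL_\eta$ is bounded below. It is also the norm limit of the isomorphisms
that belong to smooth approximations of $\eta$. Their inverses are then
uniformly bounded, and so $\cL_\eta$ is an isomorphism.
\end{proof}

\end{document}
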